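\documentclass[12pt,a4paper,leqno]{amsart}
\usepackage{amsmath,amssymb,geometry}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\theoremstyle{definition}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\calA}{\mathcal{A}}
\newcommand{\calD}{\mathcal{D}}
\newcommand{\calM}{\mathcal{M}}
\newcommand{\calS}{\mathcal{S}}
\newcommand{\oF}{\overline{F}}
\newcommand{\one}{\mathbf{1}}

\title[Free extremes in the operator order]{Limit laws for the maximum of free random variables in the operator order}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Free extreme value theory takes maxima in the spectral order. We study the maximum in the usual operator order, defined as the common upper bound of least trace. The samples are free, and their common distribution is bounded below and lies in a max-domain of attraction. In the Fr\'echet domain with index $\alpha>1$, the limit is the square root of a compound free Poisson variable, determined by a nonlinear integral equation. In the Gumbel domain, and in the Weibull domain with $\alpha<-1$, the limit is the semicircle law. In these cases we also find the asymptotics of the least trace. For $-1\le\alpha<0$ we prove that the least trace obeys a different power law, and the limit law is left open.
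\end{abstract}

\maketitle

\section{Introduction}

The normalized maximum of independent, identically distributed random variables has three possible types of limit law, named after Fr\'echet, Weibull and Gumbel (see \cite{R}). We index them by $\alpha>0$, $\alpha<0$ and $\alpha=0$, and write $\calD_\alpha$ for their domains of attraction. For a distribution function $F$, put $\oF=1-F$ and $\omega_F=\sup\{x:F(x)<1\}$, and let $F^{\leftarrow}(y)=\inf\{x:F(x)\ge y\}$. For $\alpha>0$, the condition $F\in\calD_\alpha$ says that $\oF$ is regularly varying at infinity with index $-\alpha$. For $\alpha<0$, it says that $\omega_F<\infty$ and that $\oF(\omega_F-z)$ is regularly varying at $z=0$ with index $-\alpha$.

For noncommutative random variables, one must first decide what a maximum is. Two selfadjoint operators on a Hilbert space have a least upper bound in the usual order only if they are comparable \cite{K51}. Ben Arous and Voiculescu \cite{BV06} worked with the spectral order, which is a lattice order. The spectral maximum of $n$ free samples of $F$ has distribution function $(1-n\oF)_+$. Its limit laws are the generalized Pareto laws $\Phi_\alpha^{\rm free}$, and their domains of attraction are again the classes $\calD_\alpha$.

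This theory has been extended to point processes \cite{BK10}, random matrices \cite{BC10} and bi-free pairs \cite{HW}. Ueda \cite{U} obtained rates of convergence. Kindaichi and Ueda \cite{KU} proved uniform convergence of densities, with rates, under the von Mises condition for $\alpha\ge0$ and $\alpha<-1$. The spectral maximum, however, sees very little of freeness. Its distribution is the same whenever the spectral projections are in general position \cite[Proposition 3.2]{BV06}, and its limit theorems are statements about the tail of $F$.

The usual order has a canonical maximum too. Integrable selfadjoint variables $X_1,\dots,X_n$ in a tracial $W^*$-probability space $(\calM,\tau)$ have a unique common upper bound of least trace,
\[
Y_n=\operatorname{argmin}\{\tau(Y): Y\ge X_1,\ \dots,\ Y\ge X_n\}.
\]
We call it the {\it L\"owner maximum}. It is the pointwise maximum when the variables commute, and $Y_2=\frac12(X_1+X_2+|X_1-X_2|)$. It goes back to quantum detection theory \cite{H73,YKL} (see also \cite{AM14}), where its trace is the optimal probability of identifying one of $n$ states. For positive variables, $\tau(Y_n)$ is also the norm of $(X_i)$ in the space $L^1(\calM;\ell^\infty)$ used for noncommutative maximal inequalities \cite{J02}. No general formula is known for $n\ge3$. There are general two-sided estimates of the trace \cite{T09}, lower bounds for random pure states \cite{M07}, and an exact evaluation for two random mixed states of large dimension \cite{PPZ}. We know of no earlier limit theorem for the distribution of $Y_n$.

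What are the extreme value distributions of free random variables for this maximum? To state our answer, put
\[
m_k(u)=\int (x-u)_+^k\,dF(x),\qquad a(u)=\frac{m_2(u)}{2m_1(u)},
\]
\[
b(u)=\begin{cases}u,&\omega_F=\infty,\\[1mm] \left(\int (\omega_F-x)^{-1}\,dF(x)\right)^{-1},&\omega_F<\infty,\end{cases}
\]
and define $u_n<\omega_F$ and $\sigma_n>0$ by
\begin{equation}\label{eq:norming}
2n\,m_1(u_n)=b(u_n),\qquad \sigma_n^2=a(u_n)b(u_n).
\end{equation}

\begin{theorem}\label{thm:main}
Let $X_1,X_2,\dots$ be free, with a common distribution function $F\in\calD_\alpha$ whose support is bounded below.
\begin{itemize}
\item {\bf The case $\alpha>1$.} The equation
\begin{equation}\label{eq:h}
h(y)=\frac2\pi\int_0^\infty\left(1-\int_0^\infty\frac{h(wv)^\alpha}{(1+v)^2}\,dv\right)_+^{1/2}\frac{\sqrt w\,dw}{(w+y)^2},\qquad y>0,
\end{equation}
has exactly one bounded solution $h\ge0$. Let $\mu_\alpha$ be the compound free Poisson law whose L\'evy measure gives mass $h(y)^\alpha$ to $(y,\infty)$, and let $\Psi_\alpha(x)=\mu_\alpha([0,x^2])$ for $x\ge0$. If $n\oF(a_n)\to1$, then $Y_n/a_n$ converges in distribution to $\Psi_\alpha$, and $\tau(Y_n)/a_n$ converges to the mean of $\Psi_\alpha$.

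\item {\bf The cases $\alpha<-1$ and $\alpha=0$.} The variable $(Y_n-u_n)/\sigma_n$ converges in distribution to the standard semicircle law, and
\[
\tau(Y_n)=u_n+(1+o(1))\,a(u_n).
\]
In particular, $\omega_F-\tau(Y_n)=n^{1/(\alpha-1)+o(1)}$ when $\alpha<-1$.

\item {\bf The case $-1\le\alpha<0$.} We have $\omega_F-\tau(Y_n)=n^{1/(2\alpha)+o(1)}$. If $\alpha\ne-1$, this quantity is of the exact order $\omega_F-F^{\leftarrow}(1-n^{-1/2})$.
\end{itemize}
\end{theorem}

Thus the Gumbel type and the Weibull types with $\alpha<-1$ merge into one universality class. The laws $\Psi_\alpha$ are not of free Fr\'echet type (Remark \ref{rem:Psi}). The value $\alpha=-1$, which bounds the range of the uniform estimate in \cite{KU}, is here the location of a phase transition.

The semicircle limit also holds for some two-sided laws and some lattice laws. For free standard normal variables, $Y_n-\sqrt{2\log n}$ converges to the semicircle law without rescaling (Example \ref{ex:G}). As an application, we find the first two terms, for large $n$, of the optimal probability of discriminating $n$ Hilbert--Schmidt random quantum states in the limit of infinite dimension (Example \ref{ex:W}).

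We do not find the limit law for $-1\le\alpha<0$, and we do not prove convergence of densities. The range $0<\alpha\le1$ is not treated. For $0<\alpha<1$ there is no integrable upper bound.

The proofs construct explicit upper bounds and matching lower bounds for the least trace, and then show that a nearly optimal upper bound is close to $Y_n$. The parts of Theorem \ref{thm:main} are Theorem \ref{thm:F} for $\alpha>1$, Theorems \ref{thm:W} and \ref{thm:W2} for $\alpha<0$, and Theorem \ref{thm:G} for $\alpha=0$.

\section{The L\"owner maximum}

We write $\|\cdot\|_p$ for the norm of $L^p(\calM,\tau)$, $\|\cdot\|$ for the operator norm, and $x^\circ=x-\tau(x)$. Sums and products are taken in the $*$-algebra of operators affiliated with $\calM$. A {\it measurement} is a family of positive elements $\Pi_1,\dots,\Pi_n\in\calM$ with sum $1$. The first part of the next lemma is the optimality criterion of \cite{H73,YKL}.

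\begin{lemma}\label{lem:basic}
Let $X_1,\dots,X_n\in L^1$ be selfadjoint.
\begin{enumerate}
\item There is a unique upper bound $Y\in L^1$ of least trace. It is the only upper bound of the form $\sum_iX_i\Pi_i$ with $\Pi$ a measurement, and $\tau(Y)=\max_\Pi\sum_i\tau(X_i\Pi_i)$.
\item If $Z,U\in L^1$ and $Z\le X_i\le U$ for all $i$, then
\[
\|U-Y\|_1^2\le\tau(U-Z)\,\tau(U-Y).
\]
If $U-Z$ is bounded, then also $\|U-Y\|_2^2\le\|U-Z\|\,\tau(U-Y)$.
\end{enumerate}
\end{lemma}

\begin{proof}
Every upper bound $U$ and every measurement satisfy $\tau(U)\ge\sum_i\tau(X_i\Pi_i)$. By weak$^*$ compactness, some $\Pi$ maximizes the right side. Put $Y=\frac12\sum_i(X_i\Pi_i+\Pi_iX_i)$. For a projection $e$, an index $j$ and $0\le s\le1$, the operators
\[
(1-se)\Pi_i(1-se)+\delta_{ij}(2s-s^2)e
\]
form a measurement. Differentiating at $s=0$ gives $\tau(eX_j)\le\tau(eY)$. Hence $Y$ is an upper bound, and its trace is least. Since $\sum_i\tau((Y-X_i)\Pi_i)=0$, we have $(Y-X_i)\Pi_i=0$ for each $i$, so $Y=\sum_iX_i\Pi_i$.

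For (2), let $B_i=U-X_i$. Then $0\le B_i\le U-Z$ and $U-Y=\sum_iB_i\Pi_i$. For $v\in\calM$, the Cauchy--Schwarz inequality gives
\begin{align*}
|\tau((U-Y)v)|^2&=\Big|\sum_i\tau\big(B_i^{1/2}\Pi_i^{1/2}\cdot\Pi_i^{1/2}vB_i^{1/2}\big)\Big|^2\\
&\le\sum_i\tau(B_i\Pi_i)\sum_i\tau(v^*\Pi_ivB_i)\le\tau(U-Y)\,\tau(v^*v(U-Z)).
\end{align*}
Both estimates follow by duality. With $Z=-\sum_i|X_i|$ they give uniqueness. Finally, any upper bound of the form $\sum_iX_i\Pi_i$ has least trace, by the first sentence of the proof.
\end{proof}

Conditional expectations preserve order and trace. By uniqueness, $Y$ is therefore affiliated with the algebra generated by the $X_i$, and its distribution depends only on their joint distribution. It also describes large matrices.

\begin{lemma}\label{lem:matrix}
Suppose that uniformly bounded $n$-tuples of Hermitian matrices converge in joint moments to $(X_1,\dots,X_n)$. Then their L\"owner maxima converge in moments to that of $X_1,\dots,X_n$.
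\end{lemma}

\begin{proof}
The maxima are uniformly bounded, being of the form $\sum_iX_i\Pi_i$. The relations $Y\ge X_i$ and $Y=\sum_iX_i\Pi_i$ pass to any tracial ultraproduct of the matrix algebras. There they characterize the L\"owner maximum, by Lemma \ref{lem:basic}.
\end{proof}

We recall the structure of a free product (see \cite{NS06,RX}). Let $\calA_1,\dots,\calA_n$ be free von Neumann subalgebras, which we may assume to generate $\calM$. A {\it word} is a product of centered elements in which neighbors come from different $\calA_i$. Its $L^2$-norm is the product of the $L^2$-norms of its letters, and words with different sequences of indices are orthogonal. Let $L_i$ be the projection of $L^2(\calM)$ onto the closed span of the words that begin in $\calA_i$. The $L_i$ are mutually orthogonal, and left multiplication by $x\in\calA_i$ satisfies
\begin{equation}\label{eq:L}
(1-L_i)x(1-L_i)=\tau(x)(1-L_i).
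\end{equation}
For centered $x_i\in\calA_i$ we have Voiculescu's inequality \cite{V86},
\begin{equation}\label{eq:V}
\Big\|\sum_ix_i\Big\|\le\max_i\|x_i\|+2\Big(\sum_i\|x_i\|_2^2\Big)^{1/2}.
\end{equation}
All our upper bounds come from the following lemma. It is a form of a familiar device for locating the spectrum of a free sum; compare \cite{L99}.

\begin{lemma}\label{lem:free}
Let $A_i$ be a positive operator affiliated with $\calA_i$, with bounded inverse. If $\beta>0$ and $\tau(A_i^{-1})\le1/\beta$ for all $i$, then $A_1+\dots+A_n\ge(n-1)\beta$.
\end{lemma}

\begin{proof}
By \eqref{eq:L}, $\|(1-L_i)A_i^{-1/2}\|^2\le1/\beta$. For a vector $\xi$ in the common domain of the $A_i$, it follows that
\[
\sum_i\|A_i^{1/2}\xi\|_2^2\ge\beta\sum_i\|(1-L_i)\xi\|_2^2\ge\beta(n-1)\|\xi\|_2^2.\qedhere
\]
\end{proof}

From now on, $X_1,X_2,\dots$ are free with distribution function $F$, and $Y_n$ is the L\"owner maximum of the first $n$.

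\section{The case $\alpha>1$ (Fr\'echet type)}

Fix $\alpha>1$. For a bounded measurable function $h\ge0$, put
\[
q_h(w)=\int_0^\infty\frac{h(wv)^\alpha}{(1+v)^2}\,dv,\qquad s_h(w)=\sqrt{w\,(1-q_h(w))_+}.
\]
Then \eqref{eq:h} reads $h(y)=\frac2\pi\int_0^\infty s_h(w)(w+y)^{-2}dw$.

\begin{lemma}\label{lem:h}
Equation \eqref{eq:h} has a bounded solution. Every bounded solution extends to a continuous, strictly decreasing function on $[0,\infty)$. It satisfies $h(0)>1$, $h(y)\le y^{-1/2}$, and $h(y)\sim y^{-1/2}$ as $y\to\infty$.
\end{lemma}

\begin{proof}
Let $\mathcal C$ be the set of functions $h$ on $(0,\infty)$ such that $h(y)$ and $y^{-1/2}-h(y)$ are both nonnegative and nonincreasing. It is convex, and compact for locally uniform convergence. Define
\[
(\Theta h)(y)=\frac2\pi\int_0^\infty\frac{s_{h\wedge8}(w)}{(w+y)^2}\,dw.
\]
We have $0\le s_{h\wedge8}(w)\le\sqrt w$ and $\frac2\pi\int_0^\infty\sqrt w\,(w+y)^{-2}dw=y^{-1/2}$. So $\Theta$ maps $\mathcal C$ into itself, and it is continuous by dominated convergence. The Schauder--Tychonoff theorem gives a fixed point $h$.

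Suppose that $h(0+)>8$. The function $q_{h\wedge8}$ is continuous and decreases from $8^\alpha$ to $0$, so it equals $1$ at some $w_0>0$. Then $s_{h\wedge8}$ vanishes on $(0,w_0]$, and the fixed point equation gives $h(w_0)\ge h(0+)/4>2$. Hence
\[
q_{h\wedge8}(w_0)\ge2^\alpha\int_0^1\frac{dv}{(1+v)^2}>1,
\]
a contradiction. Thus $h\le8$, and $h$ solves \eqref{eq:h}.

Now let $h$ be any bounded solution. Then $h(y)\le y^{-1/2}$, so $q_h(w)\to0$ and $s_h(w)\sim\sqrt w$ as $w\to\infty$. The equation then gives all the assertions except $h(0)>1$. If $h(0)\le1$, integration over $v\ge1/w$ gives $1-q_h(w)\ge(1-h(1)^\alpha)w/(1+w)$. Then $s_h(w)\ge cw$ on $(0,1)$ for some $c>0$, which forces $h(0+)=\infty$.
\end{proof}

Fix a bounded solution $h$. Let $\nu$ be the finite measure on $(0,\infty)$ with $\nu((y,\infty))=h(y)^\alpha$, and let $\mu$ be the compound free Poisson law with L\'evy measure $\nu$. This is the law on $[0,\infty)$ whose reciprocal Cauchy transform $\zeta(z)=(\int(z-y)^{-1}d\mu(y))^{-1}$ satisfies
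\begin{equation}\label{eq:zeta}
z=\zeta(z)+\int\frac{\zeta(z)\,y}{\zeta(z)-y}\,d\nu(y),\qquad z\in\mathbb C\setminus[0,\infty).
\end{equation}
We use the free Poisson limit theorem (see \cite{BP99}): if $\mu_n$ are laws on $[0,\infty)$ and $n\mu_n|_{(0,\infty)}\to\nu$ weakly, then $\mu_n^{\boxplus n}$ and $\mu_n^{\boxplus(n-1)}$ converge weakly to $\mu$. For $s>0$, put
\[
w(s)=-\zeta(-s^2)=\Big(\int\frac{d\mu(y)}{y+s^2}\Big)^{-1}.
\]

\begin{lemma}\label{lem:identities}
For $y\ge0$ we have $\displaystyle\frac2\pi\int_0^\infty\frac{ds}{w(s)+y}=h(y)$. Moreover,
\[
\kappa:=\int y\,h(y)\,d\nu(y)=\int\sqrt y\,d\mu(y)<\infty.
\]
\end{lemma}

\begin{proof}
Integration by parts gives $q_h(w)=\int\frac y{y+w}d\nu(y)$. Hence \eqref{eq:zeta} becomes
\[
s^2=w(s)\big(1-q_h(w(s))\big),
\]
that is, $s_h(w(s))=s$. The function $s_h$ is nondecreasing, and strictly increasing where it is positive. So $v>w(s)$ if and only if $s<s_h(v)$. Writing $(w(s)+y)^{-1}=\int_{w(s)}^\infty(v+y)^{-2}dv$ and using Fubini's theorem, we get the first identity. It implies
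\[
\kappa=\frac2\pi\int_0^\infty q_h(w(s))\,ds=\frac2\pi\int_0^\infty\Big(1-\frac{s^2}{w(s)}\Big)ds=\frac2\pi\int_0^\infty\!\!\int\frac{y\,d\mu(y)}{y+s^2}\,ds,
\]
which equals $\int\sqrt y\,d\mu$. Finiteness follows from $h(y)\le y^{-1/2}$ and $\alpha>1$.
\end{proof}

Put $x_0=1/h(0)$. Define $\lambda(x)=h^{-1}(1/x)$ for $x>x_0$, and $\lambda(x)=0$ for $x\le x_0$. This function is continuous and nondecreasing, and
\begin{equation}\label{eq:lambda}
\lambda(x)\le x^2,\qquad h(\lambda(x))\le1/x\qquad(x>0).
\end{equation}
The form of the next approximation is suggested by Belavkin's description of optimal measurements for pure states through a weighted square root \cite{B75}. Equation \eqref{eq:h} identifies the weights in the free limit.

\begin{theorem}\label{thm:F}
Let $\alpha>1$, let $F\in\calD_\alpha$ have support bounded below, and let $n\oF(a_n)\to1$. Then
\[
\Big\|\frac{Y_n}{a_n}-\Big(\sum_{i=1}^n\lambda(X_i/a_n)\Big)^{1/2}\Big\|_1\to0.
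\]
Moreover, $\tau(Y_n)/a_n\to\kappa$, and $Y_n/a_n$ converges in distribution to the image of $\mu$ under the square root. The bounded solution of \eqref{eq:h} is unique.
\end{theorem}

\begin{proof}
Write $\xi_i=X_i/a_n$, $\lambda_i=\lambda(\xi_i)$ and $S_n=\sum_i\lambda_i$. For $y\ge0$,
\[
n\,\tau(\one_{(y,\infty)}(\lambda_1))=n\oF(a_n/h(y))\to h(y)^\alpha.
\]
So $S_n$ and $S_n-\lambda_i$ converge in distribution to $\mu$.

Fix $1<r<\min(\alpha,2)$. The functional $A\mapsto\tau(A^{r/2})$ is subadditive on positive operators \cite{FK86}. By \eqref{eq:lambda} and Karamata's theorem,
\[
\tau(S_n^{r/2})\le n\,\tau\big(|\xi_1|^r\one_{(x_0,\infty)}(\xi_1)\big)=O(1).
\]
These bounds give uniform integrability. Since $\lambda(x)/x=\lambda(x)h(\lambda(x))$, Lemma \ref{lem:identities} yields
\begin{equation}\label{eq:kappa}
\tau(S_n^{1/2})\to\kappa,\qquad n\,\tau(\lambda_1/\xi_1)\to\kappa.
\end{equation}
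Here $\lambda(x)/x$ is read as $0$ for $x\le x_0$.

{\it Step 1: an upper bound.} Fix $0<\varepsilon<1$ and let $p_i=\one_{(\varepsilon,1/\varepsilon]}(\xi_i)$, so that $\tau(p_i)\to0$. For $s>0$, consider the free operators
\[
A=S_n-\lambda_i+s^2+\varepsilon/2,\qquad A'=w(s)(1-p_i)+\varepsilon/2.
\]
Both $\tau(A^{-1})$ and $\tau(A'^{-1})$ have limits strictly smaller than $1/w(s)$. For $n\ge n_0(s)$, Lemma \ref{lem:free} gives $A+A'\ge w(s)$, and therefore
\[
S_n+\varepsilon+s^2\ge(w(s)+\lambda_i)p_i.
\]
For a positive operator $B$ with bounded inverse and a bounded $C\ge0$, we have
\begin{equation}\label{eq:flip}
B\ge C\iff C^{1/2}B^{-1}C^{1/2}\le1,
\end{equation}
since both sides say that $\|C^{1/2}B^{-1/2}\|\le1$. It follows that the operator
\[
p_i(S_n+\varepsilon+s^2)^{-1}p_i-(w(s)+\lambda_i)^{-1}p_i
\]
is nonpositive for $n\ge n_0(s)$. For every $n$, its positive part has norm at most $(\varepsilon+s^2)^{-1}$, and this norm does not depend on $i$. We integrate against $\frac2\pi ds$. Dominated convergence, Lemma \ref{lem:identities} and \eqref{eq:lambda} give, for large $n$,
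\[
p_i(S_n+\varepsilon)^{-1/2}p_i\le(h(\lambda_i)+o(1))p_i\le(1+\varepsilon)\xi_i^{-1}p_i.
\]
By \eqref{eq:flip}, $\xi_ip_i\le(1+\varepsilon)(S_n+\varepsilon)^{1/2}$. Hence
\[
(1+\varepsilon)(S_n+\varepsilon)^{1/2}+\varepsilon+\sum_j\xi_j\one_{(1/\varepsilon,\infty)}(\xi_j)
\]
dominates every $\xi_i$. Its trace is at most
\[
(1+\varepsilon)(\kappa+\sqrt\varepsilon)+\varepsilon+\frac{\alpha}{\alpha-1}\varepsilon^{\alpha-1}+o(1).
\]
Letting $\varepsilon\to0$, we obtain $\limsup\tau(Y_n)/a_n\le\kappa$.

{\it Step 2: comparison.} Choose $c>0$ with $X_1+c\ge1$, and put $Y=(Y_n+c)/a_n$. Then $Y^{-1}\le(\xi_i+c/a_n)^{-1}$, so
\[
\|Y^{-1/2}S_n^{1/2}\|_2^2=\sum_i\tau(\lambda_i^{1/2}Y^{-1}\lambda_i^{1/2})\le n\,\tau(\lambda_1/\xi_1).
\]
By H\"older's inequality,
\begin{align*}
\|Y-S_n^{1/2}\|_1^2&\le\tau(Y)\,\|Y^{1/2}-Y^{-1/2}S_n^{1/2}\|_2^2\\
&\le\tau(Y)\big(\tau(Y)-2\tau(S_n^{1/2})+n\,\tau(\lambda_1/\xi_1)\big).
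\end{align*}
This tends to $0$ by \eqref{eq:kappa} and Step 1, which proves the convergence statements.

The argument applies to every bounded solution $h$, while $Y_n$ does not depend on $h$. So all bounded solutions give the same law $\mu$. The law determines its L\'evy measure, and hence $h$.
\end{proof}

\begin{remark}\label{rem:Psi}
Taking imaginary parts in \eqref{eq:zeta} gives $\int y^2|\zeta(z)-y|^{-2}d\nu(y)\le1$ on the upper half-plane. Since $\nu$ has mass $h(0)^\alpha>1$, the function $\zeta$ stays away from $0$. Thus $\mu=\mu_\alpha$ has a bounded Cauchy transform, and $\Psi_\alpha$ has a density.

This also shows that $\Psi_\alpha$ is not an affine image of a Pareto law. Otherwise the density of $\mu_\alpha$ would be bounded below just to the right of the left endpoint of its support, and the Cauchy transform would be unbounded there.

Finally, a free regular infinitely divisible law whose L\'evy measure has a regularly varying tail is tail equivalent to that measure \cite{CCH}. By Lemma \ref{lem:h}, we get $1-\Psi_\alpha(x)\sim x^{-\alpha}$. So different indices give different types.
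\end{remark}

\section{A criterion for the semicircle limit}

The Weibull case with $\alpha<-1$ and the Gumbel case have a common proof. For $\eta>0$, put
\[
R_{u,\eta}(x)=\frac{b(u)}{(u-x)_++\eta\,a(u)}.
\]

\begin{definition}
Let $\calS$ be the set of distribution functions $F$ with the following properties, where limits are taken as $u\uparrow\omega_F$.
\begin{enumerate}
\item[(S-1)] $m_3(u)<\infty$, and $F(-x)\le\oF(x)$ for all large $x$. If $\omega_F<\infty$, then $\int(\omega_F-x)^{-1}dF(x)<\infty$.
\item[(S-2)] $\int R_{u,\eta}\,dF\to1$ for every $\eta>0$.
\item[(S-3)] $m_3(u)/m_2(u)=o\big(\sqrt{a(u)b(u)}\big)$.
\end{enumerate}
\end{definition}

By (S-1), $F$ has a finite mean, and it has compact support if $\omega_F<\infty$. On $(-\infty,\omega_F)$ the function $m_1$ decreases strictly and continuously from $\infty$ to $0$. So \eqref{eq:norming} defines $u_n$ uniquely, and $u_n\uparrow\omega_F$.

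The operator $u+\sum_j(X_j-u)_+$ is always an upper bound, as in the classical inequality of Lai and Robbins \cite{LR76}. Freeness allows us to lower it by a scalar.

\begin{lemma}\label{lem:upper}
Let $u\in\R$ and $\eta>0$, write $m_k=m_k(u)$, and define $\beta$ by
\[
\frac1\beta=\int\frac{dF(x)}{(u-x)_++\eta}.
\]
If $m_2<\infty$ and $\beta>m_1$, then $X_1,\dots,X_n$ are dominated by
\[
U=u+\eta+m_1+\frac{n\,m_2}{\beta-m_1}+\sum_{j=1}^n\rho_j^\circ,\qquad\rho_j=(X_j-u)_+.
\]
\end{lemma}

\begin{proof}
Put $\theta=m_2/(\beta-m_1)$ and $c=\beta+\theta$. Fix $i$. Let $A_i=(u-X_i)_++\eta$, and $A_j=c+\rho_j^\circ$ for $j\ne i$. Then $\tau(A_i^{-1})=1/\beta$. For $j\ne i$, we use $A_j\ge\beta-m_1$ and the identity $\frac1{c+x}=\frac1c-\frac x{c^2}+\frac{x^2}{c^2(c+x)}$ to get
\[
\tau(A_j^{-1})\le\frac1c+\frac\theta{c^2}\le\frac1c+\frac\theta{c\beta}=\frac1\beta.
\]
By Lemma \ref{lem:free}, $U-X_i=\sum_jA_j-(n-1)\beta+\theta\ge0$.
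\end{proof}

\begin{theorem}\label{thm:S}
Let $F\in\calS$. Then $\tau(Y_n)=u_n+(1+o(1))a(u_n)$ and
\[
\Big\|Y_n-u_n-\sum_{i=1}^n\big((X_i-u_n)_+\big)^\circ\Big\|_1=o(\sigma_n).
\]
Moreover, $(Y_n-u_n)/\sigma_n$ converges in distribution to the standard semicircle law.
\end{theorem}

\begin{proof}
We write $u=u_n$ and $\sigma=\sigma_n$, and we omit the argument $u$ from $a,b,m_k$. Put $\varepsilon=\sqrt{a/b}$. Then
\[
nm_1=b/2,\qquad nm_2=\sigma^2,\qquad\sigma=\varepsilon b,\qquad a=\varepsilon\sigma.
\]
By the Cauchy--Schwarz inequality and (S-3), $2a\le m_3/m_2=o(\sigma)$, so $\varepsilon\to0$. Next,
\[
R_{u,1}-R_{u,2}=\varepsilon^2R_{u,1}R_{u,2}\ge\tfrac12\varepsilon^2R_{u,1}^2,
\]
and $R_{u,1}=\varepsilon^{-2}$ on $[u,\infty)$. Thus (S-2) gives
\begin{equation}\label{eq:R2}
\int R_{u,1}^2\,dF=o(\varepsilon^{-2}),\qquad\oF(u)=o(\varepsilon^2).
\end{equation}
From $m_1^2\le\oF(u)m_2$ we get $m_1\le2a\oF(u)$. Hence
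\begin{equation}\label{eq:small}
m_1=o(a),\qquad 1/n=2m_1/b=o(\varepsilon^4).
\end{equation}

{\it Step 1: an upper bound.} Let $\rho_i=(X_i-u)_+$ and $S=\sum_i\rho_i^\circ$, so that $\|S\|_2\le\sigma$. Choose $\eta_n\to0$ so slowly that $\int R_{u,\eta_n}dF\to1$. Apply Lemma \ref{lem:upper} with $\eta=\eta_na$. Then $\beta\sim b$, and we obtain an upper bound
\[
U=u+\delta+S,\qquad\delta=(1+o(1))a.
\]
Put $\Delta=\tau(U-Y_n)\ge0$. Let $p=1$ if $\omega_F=\infty$, and $p=2$ otherwise. We claim that
\begin{equation}\label{eq:stab}
\|U-Y_n\|_p^2\le Cb\,\Delta
\end{equation}
with $C$ independent of $n$. If $\omega_F<\infty$, then $b$ is constant, the $X_i$ are bounded, and $\|U\|=O(1)$ by \eqref{eq:V}. So the second estimate of Lemma \ref{lem:basic}(2) applies. If $\omega_F=\infty$, we use the first estimate with $Z=-u-\sum_j(-u-X_j)_+$. By (S-1), $\tau(-Z)\le u+nm_1=3b/2$ for large $n$. This proves \eqref{eq:stab}.

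{\it Step 2: the distribution of $S$.} Choose $K=K_n$ with $m_3/m_2=o(K)$ and $K=o(\sigma)$. Put $\tilde\rho_i=\rho_i\one_{[0,K]}(\rho_i)$. Then
\[
\tau(\rho_i-\tilde\rho_i)\le m_2/K=o(m_1),\qquad\tau(\rho_i^2-\tilde\rho_i^2)\le m_3/K=o(m_2).
\]
The positive operators $r_i=\tilde\rho_i/(n\tau(\tilde\rho_i))$ therefore satisfy
\begin{equation}\label{eq:r}
\tau(r_i)=\frac1n,\quad\|r_i\|=o(\varepsilon),\quad n\|r_i\|_2^2\sim4\varepsilon^2,\quad n\,\tau(r_i(X_i-u))\sim2a.
\end{equation}
Let $W=\sum_ir_i-1$ and $W_i=W-r_i^\circ$. The operator $W_i$ is centered and free from $X_i$. By \eqref{eq:V}, \eqref{eq:small} and \eqref{eq:r},
\[
\|W\|_2\sim\|W_i\|_2\sim2\varepsilon,\qquad\|W\|+\|W_i\|=O(\varepsilon).
\]
For $k\ge3$, the $k$th free cumulant of $W$ is $O(n\|r_1\|_2^2\|r_1\|^{k-2})=o(\varepsilon^k)$. Hence $W/(2\varepsilon)$ converges to the standard semicircle law. So does $S/\sigma$, because $\|S-n\tau(\tilde\rho_1)W\|_2=o(\sigma)$ and $n\tau(\tilde\rho_1)\sim\sigma/(2\varepsilon)$.

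In view of \eqref{eq:stab}, all the assertions will follow once we show that $\Delta=o(a)$.

{\it Step 3: an approximate measurement.} Put $R_i=1$ if $\omega_F=\infty$, and $R_i=R_{u,1}(X_i)/\int R_{u,1}dF$ otherwise. In both cases,
\begin{equation}\label{eq:R}
\tau(R_i)=1,\qquad\|R_i\|=O(\varepsilon^{-2}),\qquad\|R_i\|_2=o(\varepsilon^{-1}),
\end{equation}
by \eqref{eq:R2}. We also have $\tau(R_i^2(u-X_i))\le(1+o(1))b$. This holds in the first case because $b=u$, and in the second because $(u-x)R_{u,1}(x)\le b$. Define
\[
T=1-\tfrac12W,\qquad T_i=T-\tfrac12R_i^\circ W_i=1-\tfrac12r_i^\circ-\tfrac12R_iW_i,\qquad P_i=T_ir_iT_i^*\ge0.
\]
For an integrable function $y$ of $X_i$, freeness gives $\tau(W_iy)=0$ and $\tau(W_ir_iW_iy)=\|W_i\|_2^2\,\tau(y)/n$. Therefore
\begin{equation}\label{eq:value}
\begin{split}
\sum_i\tau(P_i(X_i-u))&=n\,\tau\big((1-\tfrac12r_1^\circ)^2r_1(X_1-u)\big)-\tfrac14\|W_1\|_2^2\,\tau(R_1^2(u-X_1))\\
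&\ge2a-\varepsilon^2b-o(a)=a-o(a).
\end{split}
\end{equation}

We now estimate
\[
\sum_iP_i=T(1+W)T-\tfrac12(VT+TV^*)+\tfrac14Q,
\]
where $V=\sum_iR_i^\circ W_ir_i$ and $Q=\sum_iR_i^\circ W_ir_iW_iR_i^\circ$. The first term is $1+E_1$, with $E_1=-\frac34W^2+\frac14W^3$ and $\|E_1\|=O(\varepsilon^2)$.

The $i$th summand of $V$ is a combination of words that begin in the algebra of $X_i$. These summands are orthogonal, so
\[
\|V\|_2^2=n\|R_1^\circ\|_2^2\|W_1\|_2^2\|r_1\|_2^2=o(\varepsilon^2).
\]
The $i$th summand of $Q$ equals
\[
R_i^\circ W_ir_i^\circ W_iR_i^\circ+\frac1nR_i^\circ(W_i^2)^\circ R_i^\circ+\frac1n\|W_i\|_2^2(R_i^\circ)^2.
\]
Thus $\tau(Q)=\|W_1\|_2^2\|R_1^\circ\|_2^2=o(1)$. After centering, these $3n$ terms are mutually orthogonal. By \eqref{eq:r}, \eqref{eq:R} and \eqref{eq:small},
\begin{align*}
\|Q^\circ\|_2^2&\le n\|R_1^\circ\|_2^4\|W_1\|_2^4\|r_1\|_2^2+\frac1n\|R_1^\circ\|_2^4\|W_1\|^4+\frac1n\|W_1\|_2^4\|R_1^\circ\|^2\|R_1^\circ\|_2^2\\
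&=o(\varepsilon^2)+o(n^{-1})+o(n^{-1}\varepsilon^{-2})=o(\varepsilon^2).
\end{align*}
We have shown that
\[
\sum_iP_i=c_n+E_1+E_2,\qquad c_n\to1,\quad\|E_1\|=o(\varepsilon),\quad\|E_2\|_2=o(\varepsilon),
\]
with $c_n$ a scalar. When $\omega_F=\infty$, we have $V=Q=0$ and $E_2=0$.

{\it Step 4: comparison.} Since $\tau(P_i(Y_n-X_i))\ge0$, \eqref{eq:value} gives
\[
c_n\,\tau(Y_n-u)\ge a-o(a)-o(\varepsilon)\,\|Y_n-u\|_p.
\]
By \eqref{eq:stab}, $\|Y_n-u\|_p\le\delta+\sigma+\sqrt{Cb\Delta}$. Recall that $\varepsilon\sigma=\varepsilon^2b=a$ and $\tau(Y_n-u)=\delta-\Delta$. We conclude that
\[
\Delta\le o(a)+o(1)\sqrt{a\Delta},
\]
and hence $\Delta=o(a)$.
\end{proof}

\section{The case $\alpha<0$ (Weibull type)}

In this section we write $\gamma=-\alpha$ and $\omega=\omega_F$.

\begin{theorem}\label{thm:W}
Let $\alpha<-1$, and let $F\in\calD_\alpha$ have support bounded below. Then $F\in\calS$, so the conclusions of Theorem \ref{thm:S} hold. With $d_n=\omega-u_n$, we have
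\[
n\,d_n\oF(\omega-d_n)\to\frac{(\gamma+1)b}2,\qquad\omega-\tau(Y_n)\sim\frac{\gamma+1}{\gamma+2}\,d_n,\qquad\sigma_n^2\sim\frac{b\,d_n}{\gamma+2}.
\]
In particular, $d_n=n^{-1/(\gamma+1)+o(1)}$.
\end{theorem}

\begin{proof}
Since $\gamma>1$, the function $(\omega-x)^{-1}$ is $F$-integrable. This gives (S-1). By regular variation, as $d\downarrow0$,
\[
m_k(\omega-d)=\int_0^dk(d-z)^{k-1}\oF(\omega-z)\,dz\sim\frac{k!\,d^k\,\oF(\omega-d)}{(\gamma+1)\cdots(\gamma+k)}.
\]
Hence $a(\omega-d)\sim d/(\gamma+2)$ and $m_3/m_2=O(d)$, which gives (S-3). For $u$ near $\omega$ we also have $R_{u,\eta}(x)\le C_\eta/(\omega-x)$, and $R_{u,\eta}(x)\to b/(\omega-x)$ for $x<\omega$. Dominated convergence gives (S-2). The formulas now follow from \eqref{eq:norming} and Theorem \ref{thm:S}.
\end{proof}

\begin{example}\label{ex:W}
Both laws below have $\alpha=-3/2$.
\begin{enumerate}
\item ({\it Semicircle distribution}) Here $\omega=2$, $b=1$ and $m_1(2-d)\sim\frac4{15\pi}d^{5/2}$. Therefore
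\[
2-\tau(Y_n)\sim\frac57\Big(\frac{15\pi}{8n}\Big)^{2/5},\qquad\sigma_n^2\sim\frac27\Big(\frac{15\pi}{8n}\Big)^{2/5}.
\]
The L\"owner maximum fluctuates on the scale $n^{-1/5}$, whereas the spectral maximum does so on the scale $n^{-2/3}$.

\item ({\it Marchenko--Pastur distribution}) For the density $\frac1{2\pi}\sqrt{(4-x)/x}$ on $(0,4)$, we have $b=2$ and $m_1(4-d)\sim d^{5/2}/(15\pi)$. Hence $d_n\sim(15\pi/n)^{2/5}$.

Let $G_1,\dots,G_n$ be independent $N\times N$ complex Ginibre matrices, and let $\varrho_i=G_iG_i^*/\operatorname{Tr}(G_iG_i^*)$. The best probability of identifying one of these states, chosen uniformly, is
\[
P_{n,N}=\frac1n\max_\Pi\sum_i\operatorname{Tr}(\varrho_i\Pi_i).
\]
Almost surely, the matrices $N\varrho_i$ are uniformly bounded and converge in joint moments to free Marchenko--Pastur variables. By Lemmas \ref{lem:basic} and \ref{lem:matrix}, $P_{n,N}\to\tau(Y_n)/n$ almost surely. Thus, as $n\to\infty$,
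\[
\lim_{N\to\infty}P_{n,N}=\frac4n-\Big(\frac57+o(1)\Big)\frac{(15\pi)^{2/5}}{n^{7/5}}.
\]
\end{enumerate}
\end{example}

The exponent in Theorem \ref{thm:W} cannot persist for $\gamma<1$, because of the following bound, which needs no assumption on the tail. Its proof solves linear constraints by perturbing the identity and then checks positivity. A similar strategy is used in ellipsoid fitting; see \cite{PTVW}.

\begin{lemma}\label{lem:sqrt}
For every $F$ with finite mean and every $n\ge4\cdot10^4$,
\[
\tau(Y_n)\ge F^{\leftarrow}(1-100/\sqrt n).
\]
\end{lemma}

\begin{proof}
Put $t=100/\sqrt n\le1/2$. We may realize $X_i$ as $F^{\leftarrow}(V_i)$, with $V_i$ free and uniform on $[0,1]$. Let $p_i=\one_{(1-t,1]}(V_i)$. By Lemma \ref{lem:basic}, it suffices to find a measurement with $\Pi_i=p_i\Pi_ip_i$. We work in the algebra generated by the $p_i$. Put $x_i=p_i-t$ and $\hat x_i=x_i/\sqrt{t(1-t)}$. The words in the $\hat x_i$, together with $1$, form an orthonormal basis of its $L^2$-space.

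{\it Step 1: a Haagerup inequality.} If $y$ is a combination of $1$ and words of length at most $d$, then
\begin{equation}\label{eq:Haagerup}
\|y\|\le(d+1)^2\,t^{-1/2}\|y\|_2.
\end{equation}
We recall the argument, following \cite{Ha79,RX}. As an operator on $L^2$, $\hat x_i=\ell_i+\ell_i^*+cL_i$. Here $\ell_i=\hat x_i(1-L_i)$ is a partial isometry with range projection $L_i$, and $0\le c=(1-2t)/\sqrt{t(1-t)}\le t^{-1/2}$. When a word of length $j$ is expanded, a factor $\ell^*$ or $L$ can only be followed by a factor $\ell^*$. So $2j+1$ patterns survive, of the forms $\ell\cdots\ell\,\ell^*\cdots\ell^*$ and $c\,\ell\cdots\ell\,L\,\ell^*\cdots\ell^*$.

Distinct products of the $\ell_i$ of a fixed length have orthogonal ranges. For $y$ homogeneous of length $j$, each pattern is therefore a row contraction, times a matrix formed from the coefficients of $y$, times a column contraction. This matrix has norm at most $\|y\|_2$ for the first form and $c\|y\|_2$ for the second. Hence $\|y\|\le(2j+1)t^{-1/2}\|y\|_2$. Summing over $j\le d$ gives \eqref{eq:Haagerup}.

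{\it Step 2: a linear operator.} Let $D=\sum_ix_i$. On centered elements $Z\in L^2$, define $\mathcal N$ by
\[
\Big(\sum_ip_iZp_i\Big)^\circ=nt^2(Z+\mathcal NZ).
\]
Expanding $p_i=t+x_i$, we find
\[
\mathcal NZ=\frac{(DZ+ZD)^\circ}{nt}+\frac1{nt^2}\Big(\sum_ix_iZx_i\Big)^\circ.
\]
We claim that $\|\mathcal N\|\le1/10$. By \eqref{eq:V}, $\|D\|\le3\sqrt{nt}$. Since $nt\ge10^4$, the first term contributes at most $0.06$.

For the second term, let $Z$ and $H$ be centered unit vectors. Write $Z=Z_i'+Z_i''$, where $Z_i''$ collects the words that begin or end with $\hat x_i$. Then $\sum_i\|Z_i''\|_2^2\le2$. The vectors $x_iZ_i'x_i$ are orthogonal and have norm at most $t$. The same decomposition of $H$ gives $(\sum_i\|x_iHx_i\|_2^2)^{1/2}\le t\sqrt n+\sqrt2$. Hence
\[
\Big|\sum_i\langle x_iZx_i,H\rangle\Big|\le t\sqrt n+\sum_i|\langle Z_i'',x_iHx_i\rangle|\le100+\sqrt2\,(100+\sqrt2)<250.
\]
Since $nt^2=10^4$, the claim follows.

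{\it Step 3: the measurement.} Put $Z_k=-(-\mathcal N)^kD/(nt^2)$ for $k\ge0$. This element is selfadjoint, centered, invariant under permutations of the indices, and a combination of words of length at most $2k+1$. Also $\|Z_k\|_2\le10^{-k-2}t^{-1/2}$. By symmetry,
\[
\|p_iZ_kp_i\|_2^2=\frac1n\sum_j\langle p_jZ_kp_j,Z_k\rangle=t^2\langle(1+\mathcal N)Z_k,Z_k\rangle\le4t^2\|Z_k\|_2^2.
\]
Let $Z=\sum_kZ_k\in L^2$. By \eqref{eq:Haagerup},
\[
\|p_iZp_i\|\le\sum_{k\ge0}2(2k+4)^2\,10^{-k-2}<\frac12.
\]
So the operators $P_i=p_i(1+Z)p_i$ are bounded and satisfy $P_i\ge p_i/2$. Their sum has centered part $D+nt^2(1+\mathcal N)Z=0$, and is therefore a positive scalar. Dividing the $P_i$ by this scalar gives the measurement.
\end{proof}

\begin{theorem}\label{thm:W2}
Let $-1\le\alpha<0$, and let $F\in\calD_\alpha$ have finite mean. Then $\omega-\tau(Y_n)=n^{-1/(2\gamma)+o(1)}$. If $\alpha>-1$, there is $C>0$ such that, for large $n$,
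\[
\frac1C\le\frac{\omega-\tau(Y_n)}{\omega-F^{\leftarrow}(1-n^{-1/2})}\le C.
\]
\end{theorem}

\begin{proof}
The function $y\mapsto\omega-F^{\leftarrow}(1-y)$ is regularly varying at $0$ with index $1/\gamma$. So Lemma \ref{lem:sqrt} gives the upper bounds on $\omega-\tau(Y_n)$.

For the lower bounds, take $d>0$ with $t:=\oF(\omega-d)\le1/8$. Apply Lemma \ref{lem:upper} with $u=\omega-d$ and $\eta=d/4$. We have $m_1\le d/8\le\beta/2$ and $m_2\le d^2t$. Since $(u-x)_++\eta\ge(\omega-x+d)/8$ for $x\le\omega$, we also have $1/\beta\le8g(d)$, where
\[
g(d)=\int\frac{dF(x)}{\omega-x+d}=\int_0^\infty\frac{\oF(\omega-z)}{(z+d)^2}\,dz.
\]
It follows that $\tau(Y_n)\le\omega-\frac58d+16\,n\,d^2t\,g(d)$. Thus
\[
\omega-\tau(Y_n)\ge d/2\qquad\text{whenever}\qquad n\,d\,t\,g(d)\le1/128.
\]
If $\gamma<1$, Karamata's theorem gives $g(d)=O(t/d)$. We may then take $d=\omega-F^{\leftarrow}(1-c/\sqrt n)$ with a small constant $c>0$. If $\gamma=1$, then $t=d^{1+o(1)}$ and $g(d)\le d^{-o(1)}$. We may then take $d=n^{-1/2-\varepsilon}$ for any $\varepsilon>0$.
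\end{proof}

\begin{remark}
If $F$ has finite mean and an atom at $\omega$, Lemma \ref{lem:sqrt} gives $\tau(Y_n)\ge\omega$ for large $n$. The scalar $\omega$ is an upper bound, so $Y_n=\omega$ exactly for all large $n$.
\end{remark}

\section{The case $\alpha=0$ (Gumbel type)}

No von Mises condition has to be imposed on $F$, because every $F\in\calD_0$ is tail equivalent to a von Mises function. More precisely, by \cite[Proposition 1.4 and Lemma 1.2]{R}, we can write
\begin{equation}\label{eq:vM}
\oF(x)=c(x)e^{-\phi(x)},\qquad\phi(x)=\int_{z_0}^x\frac{dy}{f(y)},\qquad z_0<x<\omega_F.
\end{equation}
Here $c(x)$ has a positive limit, and $f>0$ is absolutely continuous with $f'(x)\to0$ as $x\uparrow\omega_F$. Moreover, $f(x)=o(x)$ if $\omega_F=\infty$, and $f(x)=o(\omega_F-x)$ otherwise.

\begin{theorem}\label{thm:G}
Let $F\in\calD_0$, and suppose that $F(-x)\le\oF(x)$ for all large $x$, as is the case when the support is bounded below. Then $F\in\calS$ and $a(u)\sim f(u)$. Consequently, $(Y_n-u_n)/\sigma_n$ converges in distribution to the standard semicircle law, and
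\[
\tau(Y_n)=u_n+(1+o(1))f(u_n),\qquad\sigma_n^2\sim f(u_n)b(u_n).
\]
\end{theorem}

\begin{proof}
For $z>0$, the ratio $\oF(u+zf(u))/\oF(u)$ tends to $e^{-z}$. When $u$ is close to $\omega_F$, we have $|f'|\le1/5$ on $(u,\omega_F)$, and \eqref{eq:vM} bounds this ratio by $2(1+z/5)^{-5}$. By dominated convergence,
\[
m_k(u)\sim k!\,f(u)^k\,\oF(u),\qquad k=1,2,3.
\]
Hence $a\sim f$ and $m_3/m_2\sim3f$.

Since $(\log f)'=f'\phi'$ and $\phi\to\infty$, we have $\log f=o(\phi)$. If $\omega_F=\infty$, then $f(x)=o(x)$ gives $\log x=o(\phi(x))$ in the same way. So there is $z_1\in(z_0,\omega_F)$ such that
\[
|f'(x)|\le1,\qquad\frac{1+|x|}{f(x)}\le e^{\phi(x)/2}\qquad(z_1\le x<\omega_F).
\]
By \eqref{eq:vM}, the function $M=1+e^{\phi/2}\one_{[z_1,\omega_F)}$ is $F$-integrable. When $\omega_F<\infty$, it dominates $(\omega_F-x)^{-1}$ near the endpoint. This proves (S-1). Condition (S-3) follows because $f=o(b)$.

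It remains to check (S-2). Fix $\eta>0$ and take $u$ close to $\omega_F$. For $x\ge z_1$, we have $f(x\wedge u)\le f(u)+(u-x)_+$, and hence
\[
R_{u,\eta}(x)\le C_\eta\,\frac{b(u)}{f(x\wedge u)}.
\]
If $\omega_F<\infty$, we use this bound for $x\ge z_1$, and $R_{u,\eta}(x)\le b/(u-z_1)$ for $x<z_1$. If $\omega_F=\infty$, we use it for $x\ge u/2$, and $R_{u,\eta}(x)\le2$ for $x<u/2$. In both cases $R_{u,\eta}\le C_\eta'M$. The pointwise limit of $R_{u,\eta}(x)$ is $b/(\omega_F-x)$ in the first case and $1$ in the second. Dominated convergence gives (S-2), and Theorem \ref{thm:S} applies.
\end{proof}

\begin{example}\label{ex:G}
In each example $\omega_F=\infty$, so that $b(u)=u$.
\begin{enumerate}
\item ({\it Exponential distribution}) For $F=\Phi_0^{\rm free}$, we have $m_1(u)=e^{-u}$ and $a(u)=1$ for $u\ge0$. Thus $u_ne^{u_n}=2n$, and
\[
\tau(Y_n)=\log n-\log\log n+1+\log2+o(1).
\]
The variable $(Y_n-\log n)/\sqrt{\log n}$ converges to the standard semicircle law. By comparison, the spectral maximum is $\log n$ plus a standard exponential variable.

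\item ({\it Normal distribution}) Here $f(u)\sim1/u$ and $m_1(u)\sim(2\pi)^{-1/2}u^{-2}e^{-u^2/2}$. Hence $u_n=\sqrt{2\log n}+o(1)$ and $\sigma_n\to1$. So $Y_n-\sqrt{2\log n}$ converges to the standard semicircle law.

\item ({\it Geometric distribution}) Let $F$ give mass $2^{-j}$ to each integer $j\ge1$. This law lies in no $\calD_\alpha$, so its spectral maximum has no nondegenerate limit under affine normalization. However, $2^um_k(u)$ stays between two positive constants for $u\ge0$ and $k=1,2,3$. This gives (S-1) and (S-3), and also $R_{u,\eta}(x)\le2+C_\eta x$ on the support of $F$. Dominated convergence gives (S-2). By Theorem \ref{thm:S}, the normalized L\"owner maximum converges to the semicircle law.
\end{enumerate}
\end{example}

\end{document}
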